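# The Price of Following the Minimum Norm Multiplier in Convex Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a convex program, the Lagrange multiplier of minimum norm indicates the most profitable infinitesimal relaxation of the constraints. We ask how much relaxation is wasted if this indication is followed continuously until a given cost is reached. With $r$ inequality constraints and the Euclidean norm, the relaxation used is at most $2\cos\big(\pi/(2r+1)\big)$ times the least possible. This constant cannot be lowered, even for linear programs. For the corresponding rule in the $\ell_q$ norm, $1<q<\infty$, we obtain a sharp componentwise bound, which is the same for conjugate exponents. The worst-case ratio of this rule in its own norm is $r^{|1-2/q|}+O(1)$, while that of the Euclidean rule in the same norm is only $r^{|1/2-1/q|}+O(1)$. Among the $\ell_q$ rules, the Euclidean one has the least worst-case ratio in every monotone norm.

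## 1. INTRODUCTION

This paper concerns the convex program

$$\begin{aligned} &\text{minimize} \quad f(x) \\ &\text{subject to} \quad x \in X, \qquad g_j(x) \le 0, \quad j = 1, \ldots, r, \end{aligned} \tag{P}$$

in which $X\subset\Re^n$ is nonempty and convex, and $f$ and the $g_j$ are real-valued convex functions on $X$. We call (P) a linear program if $X$ is polyhedral and these functions are linear.

A prime stands for transposition, $e$ is the vector of ones, and $\xi^+=\max\{0,\xi\}$. Inequalities, absolute values, and positive parts of vectors are taken componentwise. For $1\le m\le\infty$, we write $\|\cdot\|_m$ for the $\ell_m$ norm and $\bar m$ for the conjugate exponent, so that $1/m+1/\bar m=1$. The $i$th row and $j$th column of a matrix $C$ are $C_{i\cdot}$ and $C_{\cdot j}$.

Let $g=(g_1,\ldots,g_r)$. When the constraints are relaxed by a vector $u$, the optimal cost becomes

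$$p(u)=\inf_{x\in X,\ g(x)\le u}f(x).$$

If $p(u)$ is finite, the *Lagrange multipliers* of the relaxed problem are the vectors $\mu$ such that

$$p(z)\ge p(u)-\mu'(z-u),\qquad\forall\ z\in\Re^r. \tag{1.1}$$

These are the geometric multipliers of [BNO03]. They form the closed convex set $M(u)=-\partial p(u)$, and they are nonnegative because $p$ is nonincreasing.

Bertsekas [Ber04] showed, for smooth problems where $X$ has a convex tangent cone, that a nonzero multiplier of minimum Euclidean norm gives the best first order rate of cost improvement per unit of violation. The rate is approached by violating the constraints in proportion to this multiplier. The convex case is due to Bertsekas, Ozdaglar, and Tseng [BOT04]. An example in these papers shows that a straight move along the multiplier may gain nothing, while a curved one gains at the optimal rate.

This suggests relaxing the constraints continuously, always according to the minimum norm multiplier of the current problem. Our question is whether such a rule, which is optimal at each instant, is also economical overall.

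We pose the question for every $q\in(1,\infty)$. If violation is measured by $\|\cdot\|_q$, the relevant norm for multipliers is $\|\cdot\|_{\bar q}$. The relevant direction $d$ is the one that makes Hölder's inequality $\mu'd\le\|\mu\|_{\bar q}\|d\|_q$ an equality. Accordingly, a *$q$-path* is an absolutely continuous function $u:[0,T]\to\Re^r$ with $u(0)=0$ such that, for almost every $t$, the set $M\big(u(t)\big)$ is nonempty and

$$\dot u_j(t)=\mu_j(t)^{\bar q-1},\qquad j=1,\ldots,r, \tag{1.2}$$

where $\mu(t)$ is its element of minimum $\ell_{\bar q}$ norm. For $q=2$ this reads $\dot u=\mu$. If $p$ is closed, proper, and finite at $0$, the $2$-path exists and is unique: it is the gradient flow of $p$ (Brézis [Bre73], Chapter III). Our bounds apply to every $q$-path and use no existence theorem.

For $2\le s<\infty$, let $\mathcal W_s$ be the set of $r\times r$ matrices $W$ that become strictly upper triangular after a renumbering of the indices $1,\ldots,r$, and that have a factorization

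$$W_{ij}=A_{ij}B_{ij},\qquad A_{ij},B_{ij}\ge0,\qquad \|A_{i\cdot}\|_s\le1,\qquad\|B_{\cdot j}\|_s\le1,\qquad\forall\ i,j. \tag{1.3}$$

Our main result compares a $q$-path with any relaxation $z$ that achieves the same cost or better. In particular, one may take $z=g^+(x)$ for any $x\in X$ with $f(x)\le p\big(u(T)\big)$. All proofs are in Section 2.

**Proposition 1.1:** Let $1<q<\infty$ and $s=\max\{q,\bar q\}$. Let $u$ be a $q$-path of the convex program (P), and let $z\ge0$ satisfy $p(z)\le p\big(u(T)\big)$. Then

$$u(T)\le(I+W)z\qquad\text{for some }W\in\mathcal W_s. \tag{1.4}$$

Conversely, let $W\in\mathcal W_s$, let $z\ge0$ be nonzero, and let $\epsilon>0$. Then there are a linear program of the form (P) and a time $T$ such that the $q$-path on $[0,T]$ exists, is unique, and satisfies

$$u(T)\ge(I+W)z,\qquad p(z+\epsilon e)<p\big(u(T)\big). \tag{1.5}$$

When relaxed by $u(T)$, this program has a unique optimal solution $x$, and $g(x)=u(T)$.

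The last assertion means that the excess in (1.5) is an actual violation of the constraints, and not just unused slack.

To turn the proposition into numbers, fix a norm $\|\cdot\|$ on $\Re^r$ that is *monotone*, i.e., $|v|\le|w|$ implies $\|v\|\le\|w\|$. The *worst-case ratio* of the rule (1.2) in this norm is the least $\beta$ such that

$$\|u(T)\|\le\beta\|z\|$$

for all convex programs (P) with $r$ constraints, all their $q$-paths, and all $z\ge0$ with $p(z)\le p\big(u(T)\big)$. For the $\ell_m$ norm we denote it by $\beta_r(q,m)$. Thus $q$ specifies how the path is steered, and $m$ specifies how it is judged.

**Proposition 1.2:** Let $1<q<\infty$ and $s=\max\{q,\bar q\}$. In every monotone norm, the worst-case ratio equals the largest induced matrix norm

$$\max_{W\in\mathcal W_s}\|I+W\|, \tag{1.6}$$

and it does not change if only linear programs are allowed. Moreover:

(a) In every monotone norm, the worst-case ratio is the same for $q$ and $\bar q$, and is nondecreasing in $s$. In particular, it is minimized by $q=2$.

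(b) For every $r\ge1$,

$$\beta_r(2,2)=2\cos\frac{\pi}{2r+1}. \tag{1.7}$$

(c) For $r\ge2$ and $1\le m\le\infty$, we have $\beta_r(q,m)=\beta_r(q,\bar m)$ and

$$\lfloor r/2\rfloor^\theta\le\beta_r(q,m)\le1+(r-1)^\theta,\qquad\theta=\Big(\frac1{\bar s}-\frac1m\Big)^++\Big(\frac1m-\frac1s\Big)^+. \tag{1.8}$$

If $m\le\bar s$ or $m\ge s$, the lower bound can be raised to $(r-1)^\theta$. If $m=1$ or $m=\infty$, the upper bound is an equality.

With two constraints, the constant (1.7) is the golden ratio, and it increases to $2$ as $r\to\infty$. Part (c) gives

$$\beta_r(q,q)=r^{|1-2/q|}+O(1),\qquad\beta_r(2,q)=r^{|1/2-1/q|}+O(1).$$

So $q=2$ is the only exponent in $(1,\infty)$ for which the rule, judged in its own norm, has a ratio bounded independently of $r$. For every other $q$, replacing the multiplier with optimal $\ell_q$ sensitivity by the Euclidean rule reduces the worst-case ratio asymptotically to its square root. If the total violation $\|\cdot\|_1$ is what counts, the Euclidean rule has ratio exactly $1+\sqrt{r-1}$, whereas $\beta_r(q,1)\to r$ as $q\downarrow1$.

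The closest earlier estimate known to us is the factor $2$ for gradient trajectories of a general convex function. The distance to a point $z$ of lower value does not increase along such a trajectory, so $\|u(T)-z\|_2\le\|z\|_2$ and $\|u(T)\|_2\le2\|z\|_2$. Recent forms of this classical argument are given by Wu, Bartlett, Telgarsky, and Yu ([WBT25], Section 3.3), and by Paik, Zhou, Telgarsky, and Tibshirani ([PZT26], Corollary 2). Both papers use it to compare gradient descent with norm regularization. The complementary comparison, of cost decrease at equal distance, is studied for projected gradient descent in [SRG26]. These arguments do not use the sign of the multipliers. The sign is what yields the improvement (1.7) and the componentwise bound (1.4), and it also lets us treat $q\ne2$.

Since the components of $u$ never decrease, our question is also related to online covering with a convex objective (Buchbinder et al. [BCG14]). In that subject the update rule is designed freely. Part (a) compares only the rules (1.2), and makes no claim about other algorithms.

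Two ingredients come from matrix theory. For $s=2$, the factorization (1.3) is that of Schur's test, so $\mathcal W_2$ consists of nilpotent contractions. The extremal role of the shift matrix among such contractions is well known (see Haagerup and de la Harpe [HaH92]). What is new in part (b) is therefore the reduction (1.6); we include a direct evaluation of the maximum for completeness.

The following examples show a path that wastes nothing and a path that does waste relaxation.

**Example 1.1:**

The example of [BOT04] and [Ber04] has $X=\{x\in\Re^2\mid x_2^2\le x_1\}$, $f(x)=-x_2$, and $g(x)=x$. For $u\ge0$,

$$p(u)=\max\{-u_2,\,-\sqrt{u_1}\}.$$

The cost is constant along the ray generated by the initial minimum norm multiplier $(0,1)$. At $u=(\tau^2,\tau)$ with $\tau>0$, the set $M(u)$ is the segment joining $(0,1)$ and $\big(1/(2\tau),0\big)$. Its point of minimum Euclidean norm is $(2\tau,1)/(1+4\tau^2)$. Hence the $2$-path is

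$$u(t)=(\tau^2,\tau),\qquad t=\tau+\tfrac43\tau^3.$$

Every $z\ge0$ with $p(z)\le-\tau$ satisfies $z\ge(\tau^2,\tau)$. Thus the rule finds the curved boundary of $X$ and is exactly optimal.

**Example 1.2:**

Let $f(x)=x_0$, $g(x)=(x_1,x_2)$, and

$$X=\{(x_0,x_1,x_2)\mid x_0\ge3-2x_1-2x_2,\ \ x_0\ge-x_2\},$$

so that $p(u)=\max\{3-2u_1-2u_2,\,-u_2\}$. For every $q$, the path follows the multiplier $(2,2)$ up to $u=(1,1)$, and the multiplier $(0,1)$ afterwards. It reaches the cost $-3$ at $u=(1,3)$, although $p(0,3)=-3$ as well. The relaxation of the first constraint was profitable when it was made, but it has become superfluous.

The worst cases for (1.7) repeat this effect in a chain. Constraint $j$ is relaxed beyond need while constraint $j+1$ is being brought to its proper level.

## 2. PROOFS

Throughout this section, $s=\max\{q,\bar q\}$. For $d\ge0$ we write

$$J(d)=\big(d_1^{q-1},\ldots,d_r^{q-1}\big).$$

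We will often use the identities $(q-1)(\bar q-1)=1$ and $\bar q(q-1)=q$. By the first, Eq. (1.2) says that $\mu=J(\dot u)$. We begin by restating the factorization (1.3).

**Lemma 2.1:** Let $y,z\ge0$. Then $y\le Wz$ for some $W\in\mathcal W_s$ if and only if, after a renumbering of the indices, there is a nonnegative strictly upper triangular matrix $C$ with

$$y_i\le\|C_{i\cdot}\|_{\bar s},\qquad\|C_{\cdot j}\|_s\le z_j,\qquad\forall\ i,j. \tag{2.1}$$

**Proof:** Given $W$, renumber so that it is strictly upper triangular. Put $C_{ij}=B_{ij}z_j$ for $i<j$, and $C_{ij}=0$ otherwise. The column bounds follow from Eq. (1.3), and Hölder's inequality gives $(Wz)_i=\sum_jA_{ij}C_{ij}\le\|C_{i\cdot}\|_{\bar s}$.

Given $C$, put $B_{ij}=C_{ij}/z_j$ if $z_j>0$. If $z_j=0$, then $C_{\cdot j}=0$, and we put $B_{\cdot j}=0$. Choose rows $A_{i\cdot}\ge0$ with $\|A_{i\cdot}\|_s\le1$ and $\sum_jA_{ij}C_{ij}=\|C_{i\cdot}\|_{\bar s}$. The matrix $W$ with entries $A_{ij}B_{ij}$ belongs to $\mathcal W_s$ and satisfies $y\le Wz$. **Q.E.D.**

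**Proof of the bound (1.4):** Since multipliers are nonnegative, $u$ is nondecreasing, so $p\big(u(t)\big)\ge p\big(u(T)\big)\ge p(z)$ for all $t$. From Eq. (1.1) we obtain, for almost every $t$,

$$\dot u(t)\ge0,\qquad J\big(\dot u(t)\big)'\big(z-u(t)\big)\ge0. \tag{2.2}$$

From here on we use only Eq. (2.2), the absolute continuity of $u$, and $u(0)=0\le z$.

Define the nonnegative measurable functions

$$P_j=\dot u_j^{\,q-1}(u_j-z_j)^+,\qquad Q_j=\dot u_j^{\,q-1}(z_j-u_j)^+.$$

By Eq. (2.2), $\sum_jP_j\le\sum_jQ_j$ almost everywhere. Let

$$F_{ij}=\frac{P_iQ_j}{Q_1+\cdots+Q_r},$$

with $F_{ij}=0$ where the denominator vanishes. Then, almost everywhere,

$$\sum_jF_{ij}=P_i,\qquad\sum_iF_{ij}\le Q_j. \tag{2.3}$$

Let $t_j$ be the largest $t\in[0,T]$ with $u_j(t)\le z_j$, and renumber so that $t_1\le\cdots\le t_r$. If $P_i(t)>0$ and $Q_j(t)>0$, then $t_i<t\le t_j$, and so $i<j$. Therefore

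$$F_{ij}=0\qquad\text{if }i\ge j. \tag{2.4}$$

Put $b=\bar q-1$, and for a nonnegative measurable function $F$ define

$$[F]=\left(\bar q\int_0^TF(t)^b\,dt\right)^{1/\bar q}.$$

Almost everywhere, $\bar qP_j^b$ is the derivative of the absolutely continuous function $\big((u_j-z_j)^+\big)^{\bar q}$. Likewise, $\bar qQ_j^b$ is the derivative of $-\big((z_j-u_j)^+\big)^{\bar q}$. With $y=\big(u(T)-z\big)^+$, integration gives

$$[P_j]=y_j,\qquad[Q_j]\le z_j. \tag{2.5}$$

We claim that for nonnegative measurable functions $G_1,\ldots,G_r$,

$$\Big(\sum_l[G_l]^s\Big)^{1/s}\le\Big[\sum_lG_l\Big]\le\Big(\sum_l[G_l]^{\bar s}\Big)^{1/\bar s}. \tag{2.6}$$

Indeed, we have

$$[F]^{\bar q}=\bar q\int_0^T F^b\,dt,\qquad[F]^q=\Big(\bar q\int_0^T F^b\,dt\Big)^{1/b}.$$

If $q\le2$, then $b\ge1$ and $s=\bar q$. The first expression is superadditive in $F$, because $\xi\mapsto\xi^b$ is superadditive on $[0,\infty)$. The second is subadditive, by Minkowski's inequality. If $q>2$, then $0<b<1$ and $s=q$. The first expression is now subadditive, and the second is superadditive by the reverse Minkowski inequality ([HLP52], Theorem 198). In both cases Eq. (2.6) follows.

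Now let $C_{ij}=[F_{ij}]$. This matrix is strictly upper triangular by Eq. (2.4). From Eqs. (2.3), (2.5), and (2.6),

$$y_i=\Big[\sum_jF_{ij}\Big]\le\|C_{i\cdot}\|_{\bar s},\qquad\|C_{\cdot j}\|_s\le\Big[\sum_iF_{ij}\Big]\le[Q_j]\le z_j.$$

Lemma 2.1 yields $W\in\mathcal W_s$ such that $u(T)\le z+y\le(I+W)z$. **Q.E.D.**

The same proof covers relaxation in finite steps. Let $u^0=0$, and suppose that $u^k$ minimizes $p(u)+(c_k/q)\|u-u^{k-1}\|_q^q$ with a finite value, where $c_k>0$ and $k=1,\ldots,N$. The optimality condition gives $u^k\ge u^{k-1}$ and $c_kJ(u^k-u^{k-1})\in M(u^k)$. If $z\ge0$ and $p(z)\le p(u^N)$, it follows that $J(u^k-u^{k-1})'(z-u)\ge0$ for $u=u^k$, and hence for all $u\le u^k$. The polygonal line through the iterates therefore satisfies Eq. (2.2), and $u^N$ satisfies the bound (1.4).

For the converse part of Prop. 1.1, we first show that a strict version of Eq. (2.2) suffices for a polygonal line to be a $q$-path.

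**Lemma 2.2:** Let $u^0=0,u^1,\ldots,u^N$ and $\hat z$ be vectors in $\Re^r$, with $N\ge1$. Assume that each $d^k=u^k-u^{k-1}$ has positive components, and that

$$J(d^k)'(\hat z-u^k)>0,\qquad k=1,\ldots,N. \tag{2.7}$$

Then there are a linear program of the form (P) and a time $T$ such that the $q$-path on $[0,T]$ exists, is unique, and ends at $u^N$, while $p(\hat z)<p(u^N)$. For every $u$, the problem relaxed by $u$ has a unique optimal solution $x$, and $g(x)=u$.

**Proof:** For $\eta>0$, let $a^k=\eta^kJ(d^k)$, where $\eta^k$ is the $k$th power of $\eta$. Define the affine functions

$$h_k(u)=\sum_{l>k}(a^l)'d^l-(a^k)'(u-u^k),\qquad k=1,\ldots,N.$$

As $\eta\to0$, we have $h_k(\hat z)=-\eta^kJ(d^k)'(\hat z-u^k)+O(\eta^{k+1})$. We can thus fix $\eta$ so small that

$$a^1>a^2>\cdots>a^N>0,\qquad h_k(\hat z)<0,\quad k=1,\ldots,N. \tag{2.8}$$

Consider the linear program with $f(x)=x_0$, $g_j(x)=x_j$ for $j=1,\ldots,r$, and

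$$X=\big\{(x_0,x_1,\ldots,x_r)\mid x_0\ge h_k(x_1,\ldots,x_r),\ k=1,\ldots,N\big\}.$$

Each $h_k$ is strictly decreasing in every variable. Hence $p(u)=\max_kh_k(u)$, and the problem relaxed by $u$ has the unique solution $\big(p(u),u\big)$. The set $M(u)$ is the convex hull of those $a^k$ for which $h_k(u)=p(u)$.

For $k<N$, the functions $h_k$ and $h_{k+1}$ agree at $u^k$, so

$$h_k(u)-h_{k+1}(u)=(a^k-a^{k+1})'(u^k-u).$$

If $u$ lies on the open segment from $u^{l-1}$ to $u^l$, this difference is negative for $k<l$ and positive for $k\ge l$. Thus $h_l$ alone attains the maximum there, and $M(u)=\{a^l\}$. The velocity prescribed by Eq. (1.2) is then $\eta^{l(\bar q-1)}d^l$. Traversing the segments in order with these velocities gives a $q$-path that reaches $u^N$ at a finite time $T$. By continuity $p(u^N)=h_N(u^N)=0$, whereas $p(\hat z)<0$ by Eq. (2.8).

To prove uniqueness, let $u$ be any $q$-path of this program. Fix $t_0<T$, and let $\mu^*$ be the element of minimum $\ell_{\bar q}$ norm in $M\big(u(t_0)\big)$. Choose $t_1>t_0$ such that $M\big(u(t)\big)\subset M\big(u(t_0)\big)$ on $[t_0,t_1]$. On this interval, $\|\mu(t)\|_{\bar q}\ge\|\mu^*\|_{\bar q}>0$.

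The function $p\big(u(t)\big)$ is absolutely continuous. By Eq. (1.1), the function $\tau\mapsto p\big(u(\tau)\big)+\mu(t)'u(\tau)$ is minimized at $\tau=t$. Hence the derivative of $p\big(u(t)\big)$ is $-\mu'\dot u=-\|\mu\|_{\bar q}\|\dot u\|_q$ almost everywhere, and

$$\begin{aligned}\int_{t_0}^{t_1}\|\mu\|_{\bar q}\|\dot u\|_q\,dt&=p\big(u(t_0)\big)-p\big(u(t_1)\big)\\&\le(\mu^*)'\big(u(t_1)-u(t_0)\big)\le\int_{t_0}^{t_1}\|\mu^*\|_{\bar q}\|\dot u\|_q\,dt.\end{aligned}$$

Since $\dot u\ne0$ almost everywhere, we get $\|\mu(t)\|_{\bar q}=\|\mu^*\|_{\bar q}$, and hence $\mu(t)=\mu^*$, for almost all $t\in[t_0,t_1]$. So two $q$-paths that agree up to $t_0$ also agree for some time afterwards. By continuity they agree on $[0,T]$. **Q.E.D.**

**Proof of the converse part of Prop. 1.1:** Apply Lemma 2.1 to the vectors $Wz$ and $z$, and let $C$ be the resulting matrix. Put $y_i=\|C_{i\cdot}\|_{\bar s}$, so that $y\ge Wz$. We will construct a nondecreasing polygonal line from $0$ to $z+y$, and then perturb it so that Lemma 2.2 applies with $\hat z=z+\epsilon e$.

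The function $\phi(\xi)=\xi|\xi|^{\bar q-1}$ is an increasing, continuously differentiable bijection of $\Re$. We describe a point $v\in\Re^r$ by the coordinates $w_j=\phi(v_j-z_j)$. The point $v=0$ has $w_j=-z_j^{\bar q}$, and the point $v=z+y$ has $w_j=y_j^{\bar q}$.

Call the segment from $w$ to $w+\delta$ a *move* if $\delta\ge0$ and the indices can be partitioned into sets $K_+$ and $K_-$ such that

$$w_j\ge0\ \ (j\in K_+),\qquad w_j+\delta_j\le0\ \ (j\in K_-),\qquad\sum_{j\in K_+}\delta_j^{q-1}\le\sum_{j\in K_-}\delta_j^{q-1}. \tag{2.9}$$

Every subsegment of a move is a move. We join the two points above by finitely many moves, as follows.

*Case $q\ge2$, where $s=q$.* For $j=1,\ldots,r$ in turn, raise $w_j$ from $-z_j^{\bar q}$ to $0$, and simultaneously raise each $w_i$, $i<j$, by $C_{ij}^{\bar q}$. This is a move with $K_+=\{1,\ldots,j-1\}$, because $\sum_iC_{ij}^q\le z_j^q$. At the end, $w_i=\sum_jC_{ij}^{\bar q}=y_i^{\bar q}$ for all $i$.

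*Case $q<2$, where $s=\bar q$.* For $i=1,\ldots,r$ in turn, take two steps. First raise $w_i$ alone to $0$. Then raise $w_i$ from $0$ to $y_i^{\bar q}$, and simultaneously raise each $w_j$, $j>i$, by $C_{ij}^{\bar q}$. Each $w_j$ stays nonpositive until its own turn, because $\sum_iC_{ij}^{\bar q}\le z_j^{\bar q}$. The first step is a move with $K_+=\{1,\ldots,i-1\}$. The second is a move with $K_+=\{1,\ldots,i\}$, because $y_i^q=\sum_jC_{ij}^q$.

Discard the moves with $\delta=0$; at least one move remains, since $z\ne0$. By the continuity of $\phi^{-1}$, we can subdivide the remaining moves so that their endpoints, written in the original coordinates as $v^0=0,v^1,\ldots,v^N=z+y$, satisfy

$$0\le v^k-v^{k-1}<\epsilon e,\qquad v^k\ne v^{k-1},\qquad k=1,\ldots,N.$$

Fix $k$, let $d=v^k-v^{k-1}$, and let $\delta$ be the corresponding increment of $w$. The mean value theorem gives $\xi_j\in[v_j^{k-1},v_j^k]$ with $\delta_j=\bar q\,|\xi_j-z_j|^{\bar q-1}d_j$, that is,

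$$\delta_j^{q-1}=\bar q^{\,q-1}\,|\xi_j-z_j|\,d_j^{q-1}.$$

Since $\xi_j\ge z_j$ on $K_+$ and $\xi_j\le z_j$ on $K_-$, the last condition in Eq. (2.9) becomes $J(d)'(z-\xi)\ge0$. We also have $\hat z-v^k>z-\xi$, and $J(d)$ is nonnegative and nonzero. Therefore

$$J(v^k-v^{k-1})'(\hat z-v^k)>0,\qquad k=1,\ldots,N.$$

Finally, let $u^k=v^k+k\rho e$ with $\rho>0$. The increments $u^k-u^{k-1}$ have positive components, and by continuity Eq. (2.7) holds for small $\rho$. Since $u^N\ge z+y\ge(I+W)z$, Lemma 2.2 provides the required linear program. **Q.E.D.**

**Proof of Prop. 1.2:** The set $\mathcal W_s$ is compact, so the maximum (1.6) exists. By Eq. (1.4) and the monotonicity of the norm, it bounds the worst-case ratio from above. By Eq. (1.5), the ratio over linear programs is at least

$$\frac{\|(I+W)z\|}{\|z+\epsilon e\|}$$

for all $W\in\mathcal W_s$, nonzero $z\ge0$, and $\epsilon>0$. The induced norm of $I+W$ is attained at a nonnegative vector, because $|(I+W)v|\le(I+W)|v|$ for all $v$. Letting $\epsilon\to0$ proves the formula (1.6), for convex and for linear programs.

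(a) The exponents $q$ and $\bar q$ give the same $s$. The unit ball of $\ell_s$ grows with $s$, and hence so does $\mathcal W_s$.

(b) Let $W\in\mathcal W_2$, $z\ge0$, and $y=Wz$. After the renumbering of Lemma 2.1, we have $y_r=0$ and

$$\sum_{i\ge k}y_i^2\le\sum_{k\le i<j}C_{ij}^2\le\sum_{j>k}z_j^2,\qquad k=1,\ldots,r-1. \tag{2.10}$$

Let $\alpha=\pi/(2r+1)$ and $\sigma_i=\sin\big((2i-1)\alpha\big)$. Then $\sigma_0=-\sigma_1$ and $\sigma_{r+1}=0$, while for $i=1,\ldots,r$,

$$\sigma_i>0,\qquad\sigma_{i-1}+2\sigma_i+\sigma_{i+1}=4\sigma_i\cos^2\alpha,\qquad\sigma_i^2-\sigma_{i-1}\sigma_{i+1}=\sin^22\alpha. \tag{2.11}$$

Define $\lambda_i=1+\sigma_i/\sigma_{i+1}$ for $i=0,\ldots,r-1$. We have $\lambda_0=0$, and the last identity in Eq. (2.11) shows that $\lambda_k>\lambda_{k-1}$ for $k=1,\ldots,r-1$. Multiplying Eq. (2.10) by $\lambda_k-\lambda_{k-1}$ and adding over $k$, we obtain

$$\sum_{i=1}^{r-1}\lambda_iy_i^2\le\sum_{j=1}^r\lambda_{j-1}z_j^2. \tag{2.12}$$

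For $i<r$, the Cauchy-Schwarz inequality gives

$$(z_i+y_i)^2\le(\sigma_i+\sigma_{i+1})\Big(\frac{z_i^2}{\sigma_i}+\frac{y_i^2}{\sigma_{i+1}}\Big)=\Big(1+\frac{\sigma_{i+1}}{\sigma_i}\Big)z_i^2+\lambda_iy_i^2. \tag{2.13}$$

For $i=r$ we have $(z_r+y_r)^2=(1+\sigma_{r+1}/\sigma_r)z_r^2$. Adding these relations and using Eqs. (2.11) and (2.12),

$$\|z+y\|_2^2\le\sum_{j=1}^r\frac{\sigma_{j-1}+2\sigma_j+\sigma_{j+1}}{\sigma_j}\,z_j^2=4\cos^2\alpha\,\|z\|_2^2.$$

Thus $\|I+W\|_2\le2\cos\alpha$.

Now let $W=A=B$ be the shift matrix, with ones in the positions $(i,i+1)$ and zeros elsewhere, and let $z_i=\sigma_i$. Then $y_i=\sigma_{i+1}$, and Eqs. (2.12) and (2.13) hold with equality. This proves Eq. (1.7).

(c) If $W$ has the factorization (1.3), then $W'$ has one with $B'$ in place of $A$ and $A'$ in place of $B$. Reversing the order of the indices restores the upper triangular form. So $\mathcal W_s$ is closed under transposition. Since $\|I+W'\|_{\bar m}=\|I+W\|_m$, we get $\beta_r(q,m)=\beta_r(q,\bar m)$.

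For the upper bound, let $W\in\mathcal W_s$, $z\ge0$, and $y=Wz$, and take $C$ from Lemma 2.1. Each row and column of $C$ has at most $r-1$ nonzero entries. Hence Eq. (2.1) and the usual comparison of norms on $\Re^{r-1}$ give

$$y_i\le(r-1)^{(1/\bar s-1/m)^+}\|C_{i\cdot}\|_m,\qquad\|C_{\cdot j}\|_m\le(r-1)^{(1/m-1/s)^+}z_j.$$

The $\ell_m$ norm of the entries of $C$ can be computed by rows or by columns. Therefore $\|y\|_m\le(r-1)^\theta\|z\|_m$, and $\|I+W\|_m\le1+(r-1)^\theta$.

For the lower bounds, take positive integers $k$ and $l$ with $k+l\le r$. Let $A_{ij}=l^{-1/s}$ and $B_{ij}=k^{-1/s}$ if $i\le k<j\le k+l$, and let all other entries be zero. This defines a matrix $W\in\mathcal W_s$. For the indicator vector $z$ of $\{k+1,\ldots,k+l\}$,

$$\|I+W\|_m\ge\frac{\|Wz\|_m}{\|z\|_m}=k^{1/m-1/s}\,l^{1/\bar s-1/m}.$$

If $m\ge s$, take $k=1$ and $l=r-1$. If $m\le\bar s$, take $k=r-1$ and $l=1$. In both cases the right side is $(r-1)^\theta$. If $\bar s<m<s$, take $k=l=\lfloor r/2\rfloor$, which gives $\lfloor r/2\rfloor^\theta$.

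Lastly, for $k=1$ and $l=r-1$, the first row of $I+W$ has sum $1+(r-1)^{1/\bar s}$. This equals the upper bound in Eq. (1.8) for $m=\infty$. The case $m=1$ follows by the symmetry already proved. **Q.E.D.**
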